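# Crystallization of the Optimal Bayes Estimator under Baddeley's Delta Loss

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the optimal Bayes estimator of a planar binary image under Baddeley's delta loss with $p=2$ and a finite cutoff. Suppose that the distance is Euclidean, the image lies on a flat torus, and the posterior mean $\mu$ of the transformed distance function is a positive constant. Above an explicit threshold for $\mu$, the estimator is empty. Below it, no closed set has smaller risk per unit area than a triangular lattice of dots of a specified spacing, and only that lattice attains the bound. For the truncated distance and an arbitrary posterior, the estimator is close to such a lattice on most of every large square around which $\mu$ is positive, below the threshold and sufficiently slowly varying. This also holds on sufficiently fine pixel grids. The proofs rest on a sharp inequality between the areas of two parallel sets, which extends Fejes Tóth's moment theorem to a class of non-monotone kernels. For the shortest path metric, perfect Lee codes replace the triangular lattice, and near the corresponding posteriors no test of fixed range on $\mu$ can decide any pixel.

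**Keywords:** Bayesian image classification; Crystallization; Fréchet mean of a random set; Moment theorem; Spherical contact distribution; Perfect codes.

## 1 Introduction

A restored image is shaped by the data, the prior and the loss function. When it displays fine detail, one would like to know which of the three put the detail there. A loss that counts misclassified pixels treats each pixel separately and has no geometry of its own. A loss that compares shapes may prefer certain patterns, and these can enter the restoration without being present in the scene. Here we identify the pattern preferred by the delta metric of Baddeley (1992).

Represent a binary image on a domain $\Lambda$ by its black set $B$, and let $d_B(x)$ be the distance from $x$ to $B$. For $p=2$, the squared delta distance between $B$ and the true image $X$ is proportional to $\int_\Lambda\{w(d_B)-w(d_X)\}^2$, where $w$ is concave, typically $w(t)=\min\{t,c\}$. An optimal Bayes estimator (OBE) for the posterior $\pi$ is therefore a minimizer of

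$$L(B)=\int_\Lambda\{w(d_B(x))-\mu(x)\}^2\,dx,\qquad \mu(x)=\mathrm E_\pi[w(d_X(x))].\tag{1}$$

Frigessi and Rue (1997) introduced this estimator and approximated it by simulated annealing. In their experiments it restored fine structures better than the marginal posterior mode. They also sought local conditions on $\mu$ that determine the OBE, and found conditions that settle a good part of the pixels. Rue and Syversveen (1998) applied the loss to object recognition.

In the theory of random sets, a minimizer of (1) is a Fréchet mean. The minimization is usually avoided: Baddeley and Molchanov (1998) search only among level sets of a mean distance function, and Jankowski and Stanberry (2010) use a level set of the mean oriented distance. To our knowledge, the unrestricted minimizer has not been identified even for constant $\mu$, which is the case for every translation invariant posterior.

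To see what is involved, take $w(t)=\min\{t,c\}$ with $c$ large and $\mu$ constant. The all black image costs $\mu^2$ per unit area, and the best family of equidistant lines costs $\mu^2/4$. A triangular lattice of dots with spacing

$$\tfrac{\sqrt3}{5}(4+3\log3)\,\mu=2.527\ldots\,\mu$$

costs $0.1128\ldots\,\mu^2$. We prove that this lattice is the unique optimum among all periodic closed sets, and we solve the same problem for every concave $w$ with a finite cutoff. For $w(t)=\min\{t,c\}$ we then show that the lattice appears locally, for any posterior, where $\mu$ is sufficiently slowly varying and $0<\mu<3c/4$. Thus the loss can create fine structure on its own.

The closest earlier result is the moment theorem of L. Fejes Tóth (1972). It says that hexagonal cells minimize $\int f(d_B)$ when $f$ is nondecreasing and $B$ has a prescribed number of points. G. Fejes Tóth (2001) and Gruber (2001) proved stability versions. Bourne, Peletier, and Theil (2014) and Bourne and Cristoferi (2021) replaced the prescribed number by a penalty on the points. Bezdek and Lángi (2015) obtained sharp bounds for parallel sets when the points have a prescribed separation. The universal optimality theorem of OpenAI (2026) concerns pair potentials at fixed density.

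In (1) the kernel is not monotone, and the points are neither counted, penalized nor separated. Curves, solid regions and fractals all compete. Our main tool shows that the number of points in the moment theorem can be replaced by the normalized area of a parallel set.

The paper is arranged as follows. Section 2 fixes notation, and Section 3 proves the inequality for parallel sets. Section 4 deduces the OBE for constant $\mu$, and Section 5 treats general posteriors. Section 6 turns to the shortest path metric and the Ising model. Some elementary inequalities are checked in the Appendix.

## 2 The Delta Loss and the Covered Fraction

Throughout, $w$ is continuous and concave, $w(0)=0$, and $w$ is strictly increasing on $[0,c]$ and constant on $[c,\infty]$, with $c<\infty$. Images are closed subsets of a compact domain, and $d_\emptyset=\infty$. An OBE exists by compactness in the Hausdorff metric. Distances are Euclidean until Section 6.

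In Sections 2–4 the domain $\Lambda$ is a flat torus of area $|\Lambda|$, and we identify its subsets with periodic subsets of the plane. Let $F_B(r)$ be the fraction of $\Lambda$ on which $d_B\le r$. If $f$ is continuous and piecewise monotone and $B\neq\emptyset$, then

$$\mathcal E_f(B):=\frac1{|\Lambda|}\int_\Lambda f(d_B(x))\,dx=f(0)+\int_0^\infty\{1-F_B(r)\}\,df(r).\tag{2}$$

This also holds for $B=\emptyset$ when $f$ is eventually constant.

For $r>0$ the set $\{d_B=r\}$ is null, because $|\nabla d_B|=1$ almost everywhere outside $B$. So if finite sets $B_j$ increase to a dense subset of $B$, then $d_{B_j}\to d_B$ uniformly and $F_{B_j}(r)\to F_B(r)$. We shall use the following fact, due to Kneser (1951):

$$F_B(r)/r^2\ \text{ is nonincreasing in } r>0.\tag{3}$$

For finite $B$ it holds because each Voronoi cell is star-shaped about its center. The general case follows by approximation.

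Write $\mathcal T_h$ for any translated and rotated triangular lattice with spacing $2h$. Its cells are regular hexagons with inradius $h$ and circumradius $2h/\sqrt3$. Define

$$\theta(t)=\begin{cases}0,&t\le1,\\ \arccos(1/t),&1\le t\le2/\sqrt3,\\ \pi/6,&t\ge2/\sqrt3,\end{cases}\qquad a(t)=\sqrt3\tan\theta(t),\qquad q(t)=1-\frac{6\theta(t)}\pi .$$

The intersection of a cell with a concentric disc consists of triangles and sectors. Adding their areas gives

$$F_{\mathcal T_h}(r)=a(r/h)+q(r/h)\,r^2\,\frac{\pi}{2\sqrt3\,h^2}.\tag{4}$$

We call $B$ *$(\varepsilon,h)$-triangular at $x$* if, for some $\mathcal T_h$, we have $|d_B-d_{\mathcal T_h}|\le\varepsilon h$ on the disc with center $x$ and radius $h/\varepsilon$. A sequence of sets $B_n$ in tori $\Lambda_n$ *crystallizes to $\mathcal T_h$* if, for each $\varepsilon>0$, the fraction of $\Lambda_n$ at which $B_n$ is $(\varepsilon,h)$-triangular tends to one. By compactness, a constant sequence crystallizes only if the set is a $\mathcal T_h$.

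## 3 An Inequality between Two Radii

If $B$ consists of $n$ well separated points, then $|\Lambda|F_B(m)/(\pi m^2)=n$. For other $n$-point sets this quantity is smaller, and it stays finite for infinite sets. It nevertheless controls the covered fraction at larger radii as well as $n$ does.

**Theorem 1** *Let $0<m\le\sqrt{2/3}\,h$ and $r\ge m$.*

1. *Every nonempty closed set $B$ in every flat torus satisfies*
$$F_B(r)\le a(r/h)+q(r/h)\,r^2\,\frac{F_B(m)}{m^2},\tag{5}$$
*with equality for $\mathcal T_h$.*
2. *Let $h<r<2h/\sqrt3$. If the difference between the two sides of (5) tends to zero along a sequence of nonempty closed sets $B_n\subseteq\Lambda_n$, then $B_n$ crystallizes to $\mathcal T_h$.*

Equality for $\mathcal T_h$ follows from (4). For $r\le h$ the inequality is (3), and for $r\ge2h/\sqrt3$ it is trivial. In the remaining range, (3) allows us to take $m=\sqrt{2/3}\,h$ in both parts. After scaling to $r=1$, the parameters are

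$$h=\cos\theta,\quad a=\sqrt3\tan\theta,\quad q=1-\frac{6\theta}\pi,\quad m^2=\frac23\cos^2\theta,\qquad 0<\theta<\frac\pi6.\tag{6}$$

We cut the Voronoi cells into triangles, as in Rogers (1958), and move weight between adjacent Delaunay triangles. Such transfers are common in packing proofs; see for instance Bédaride and Fernique (2020). The difficulty here is that Delaunay edges can be arbitrarily short. The particular transfer (11) below is designed to handle them.

For part 2 we shall need to vary $a$. So let $0<a<1$ and $q,m>0$ be free for now, and put

$$\eta=1-a,\qquad\delta=\eta-q,\qquad\kappa=q/m^2-\eta,\qquad J(\psi)=\arctan(a\tan\psi)-a\psi .$$

We have $J(0)=0$ and

$$J'(\psi)=\frac{a(1-a^2)\sin^2\psi}{1-(1-a^2)\sin^2\psi},\tag{7}$$

so $J$ is strictly increasing and strictly convex on $[0,\pi/2)$. We assume

$$\eta m^2<q<\eta,\qquad\Big(\frac\pi2-1\Big)q<\eta m^2,\qquad\frac{\pi\delta}2<J\Big(\frac\pi4\Big)<\eta\Big(\frac\pi4-m^2\Big).\tag{8}$$

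The Appendix shows that the values (6) satisfy (8). Note that (8) gives $\delta>0$, $\kappa>0$ and $m<1$.

Define

$$G(\rho)=\delta+a\rho^2+\frac q{m^2}\min\{\rho,m\}^2-\min\{\rho,1\}^2 .$$

Then $G(\rho)=\delta+\kappa\rho^2$ for $\rho\le m$, and $G(\rho)=\max\{\eta(1-\rho^2),\,a(\rho^2-1)\}$ for $\rho\ge m$. In particular $G\ge0$. For $R>0$ and $|\psi|<\pi/2$, let

$$C(R,\psi)=\int_0^\psi G(R\cos\psi\,\sec t)\,dt .$$

This function is odd in $\psi$.

**Lemma 1** *Assume (8) and let $R\ge m$.*

1. *If $0<\psi\le\pi/4$, then $C(R,\psi)\ge J(\psi)$. Equality requires $R\cos\psi=\cos\tau$, where $\tau=\arctan(a\tan\psi)$.*
2. *If $\pi/4\le\psi<\pi/2$, then $C(R,\psi)\ge\pi\delta/2$.*

*Proof:* Put $z=R\cos\psi$. For part 1, suppose first that $z\ge m$. Then

$$C(R,\psi)\ge\int_0^\tau\eta(1-z^2\sec^2t)\,dt+\int_\tau^\psi a(z^2\sec^2t-1)\,dt=\tau-a\psi+z^2(a\tan\psi-\tan\tau),$$

and the right side is $J(\psi)$. Equality requires $z\sec t$ to cross $1$ at $t=\tau$, that is, $z=\cos\tau$.

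Otherwise $m\cos\psi\le z<m$. We have $G(\rho)\ge\min\{\delta+\kappa\rho^2,\ \eta(1-\rho^2)\}$, and the two terms of this minimum cross at $\rho=m$. The minimum is concave in $\rho^2$, so its integral along $\rho=z\sec t$, $0\le t\le\psi$, is concave in $z^2$. Evaluating at $z=m\cos\psi$ and $z=m$ gives $C(R,\psi)\ge\min\{g_1(\psi),g_2(\psi)\}$, where

$$g_1(\psi)=\delta\psi+\kappa m^2\sin\psi\cos\psi,\qquad g_2(\psi)=\eta(\psi-m^2\tan\psi).$$

Both functions are concave and vanish at zero. By (8), $g_2(\pi/4)>J(\pi/4)$ and

$$g_1(\pi/4)-g_2(\pi/4)=\tfrac12\{\eta m^2-(\pi/2-1)q\}>0 .$$

Since $J$ is convex, both strictly exceed $J$ on $(0,\pi/4]$. This proves part 1.

For part 2, suppose first that $z\ge m/\sqrt2$. Stopping the integral at $\pi/4$ gives

$$C(R,\psi)\ge C(\sqrt2z,\pi/4)\ge J(\pi/4)>\pi\delta/2 .$$

If $z<m/\sqrt2$, stop it at $\psi_0=\arccos(z/m)\in(\pi/4,\psi]$ to get $C(R,\psi)\ge g_1(\psi_0)$. The function $g_1$ is concave on $[\pi/4,\pi/2]$ and is at least $\pi\delta/2$ at both endpoints. $\square$

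Now let $B$ be finite and nonempty in the torus, and fix a periodic Delaunay triangulation of its lift. The open circumdiscs of the triangles contain no point of $B$. Triangles and edges are counted modulo the periods.

For a triangle $T$ with circumradius $R$, associate with each side the number $\phi=\pi/2-A$, where $A$ is the opposite angle. The three numbers satisfy $\phi_1+\phi_2+\phi_3=\pi/2$. The side has half-length $z=R\cos\phi$, and the circumcenter lies at signed distance $z\tan\phi$ from its midpoint, in the direction of $T$.

If an edge $e$ is shared by $T$ and $T'$, the Delaunay property gives $\phi+\phi'\ge0$. The segment between the two circumcenters is the dual Voronoi edge, possibly reduced to a point. Joining each Voronoi edge to the two endpoints of its Delaunay edge produces a tiling. In polar coordinates, therefore,

$$|\Lambda|F_B(r)=\sum_e\int_{-\phi'}^{\phi}\min\{z\sec t,r\}^2\,dt,\qquad 0<r\le\infty.\tag{9}$$

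Use (9) with $r=\infty,m,1$. Since $\sum_e(\phi+\phi')=\sum_T\pi/2$, we get

$$|\Lambda|\Big\{a+q\frac{F_B(m)}{m^2}-F_B(1)\Big\}=\sum_e\{C(R,\phi)+C(R',\phi')\}-\sum_T\frac{\pi\delta}2.\tag{10}$$

An obtuse angle makes one of the terms $C$ negative. To absorb such terms, define for $\phi\ge0$

$$V(R,\phi)=\begin{cases}C(R,\phi),&R\le m,\\ \inf_{\phi\le\psi<\pi/2}C(R,\psi),&R>m,\end{cases}\tag{11}$$

and extend $V$ to an odd function of $\phi$. For $R>m$ it is nondecreasing in $\phi$. Put $S(T)=\sum_{i=1}^3V(R,\phi_i)$, and call $T$ *deficient* if $S(T)<\pi\delta/2$.

**Lemma 2** *Assume (8).*

1. *The right side of (10) is at least $\sum_T\{S(T)-\pi\delta/2\}$.*
2. *A deficient triangle has $R>m$ and $S(T)\ge3J(\pi/6)$. Moreover, there are $\psi_i$ with $0<\phi_i\le\psi_i<\pi/4$ and*
$$3J(\pi/6)\le\sum_iJ(\psi_i)\le\sum_iC(R,\psi_i)<\pi\delta/2.\tag{12}$$

*Proof:* For part 1, write $H=C-V$. It suffices to show that $H(R,\phi)+H(R',\phi')\ge0$ for each edge. This is clear if $\phi,\phi'\ge0$. Suppose $\phi'<0$. Then $|\phi'|\le\phi$ and $R'\le R$, and we need $H(R,\phi)\ge H(R',|\phi'|)$. If $R'\le m$, the right side is zero.

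Let $R'>m$. A change of variable gives $C(R,\psi)=I(R,R\cos\psi)$ for $\psi\ge0$, where

$$I(R,y)=\int_y^RG(\rho)\frac{y\,d\rho}{\rho\sqrt{\rho^2-y^2}} .$$

Hence

$$H(R,\phi)=\sup_{0<y\le z}\{I(R,z)-I(R,y)\}.$$

The same formula, with $R'$ in place of $R$ and the same $z$, gives $H(R',|\phi'|)$. The integrand of $I$ is nondecreasing in $y$, because $G\ge0$. So $I(R,z)-I(R,y)$ is nondecreasing in $R\ge z$, which proves part 1.

For part 2, if $R\le m$ then

$$S(T)=\frac{\pi\delta}2+\kappa R^2\sum_i\sin\phi_i\cos\phi_i=\frac{\pi\delta}2+\kappa\,\mathrm{area}(T),$$

so $T$ is not deficient. Let $R>m$, and order $\phi_1\ge\phi_2\ge\phi_3$. Since $\phi_2+\phi_3>0$ and $V(R,\cdot)$ is odd and nondecreasing, $V(R,\phi_2)+V(R,\phi_3)\ge0$. If $\phi_1\ge\pi/4$, Lemma 1 gives $V(R,\phi_1)\ge\pi\delta/2$, and again $T$ is not deficient.

A deficient triangle thus has $\phi_1<\pi/4$, and so all $\phi_i>0$. Choose $\psi_i\ge\phi_i$ such that $\sum_iC(R,\psi_i)$ is below $\pi\delta/2$ and as close to $S(T)$ as we wish. Lemma 1 gives $\psi_i<\pi/4$ and $C(R,\psi_i)\ge J(\psi_i)$. As $\sum_i\psi_i\ge\pi/2$, convexity and monotonicity of $J$ give (12). The bound on $S(T)$ follows. $\square$

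*Proof of Theorem 1:* For the values (6),

$$3J(\pi/6)=3\theta-\pi a/2=\pi\delta/2 .$$

By Lemma 2 no triangle is deficient, and (10) is nonnegative. This proves (5) for finite sets, and approximation gives it for closed sets.

For part 2, let $D_n\to0$ be the difference between the two sides of (5). By approximation we may assume each $B_n$ finite. Choose $\theta_n<\theta$ with $\theta_n\to\theta$ and $D_n/(\theta-\theta_n)\to0$. Apply Lemma 2 to $B_n$ with $a$ replaced by $a_n=\sqrt3\tan\theta_n$, keeping $q$ and $m$ fixed. The strict inequalities (8) still hold for large $n$, and for the new parameters

$$\pi\delta/2-3J(\pi/6)=3(\theta-\theta_n).$$

If $M_n$ is the number of deficient triangles, Lemma 2 gives $|\Lambda_n|\{D_n-(a-a_n)\}\ge-3(\theta-\theta_n)M_n$. Hence

$$\liminf_n\frac{M_n}{|\Lambda_n|}\ge\frac{\sqrt3\sec^2\theta}3=\frac1{\sqrt3h^2}.\tag{13}$$

Take any deficient triangle for each $n$. The two ends of (12) have the same limit, so strict convexity and monotonicity of $J$ force $\psi_i\to\pi/6$. Then also $\phi_i\to\pi/6$. The circumradii are bounded, since $G(\rho)\to\infty$ uniformly in $n$. Any limit $R$ of them satisfies $R\ge m$ and $C(R,\pi/6)=J(\pi/6)$ for the values (6). By Lemma 1, $R\cos(\pi/6)=h$.

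So the deficient triangles converge uniformly in shape to the equilateral triangle of side $2h$, whose area is $\sqrt3h^2$. By (13), the fraction $u_n$ of $\Lambda_n$ that they leave uncovered tends to zero.

Choose $\ell_n\to\infty$ with $\ell_n^2u_n\to0$. By Fubini's theorem and Markov's inequality, all but a vanishing fraction of the points $x$ have uncovered area at most $(\ell_n^2u_n)^{1/2}$ within distance $\ell_n$. Take any sequence of such points and translate them to the origin. Along a subsequence, the deficient triangles converge to a tiling of the plane by equilateral triangles of side $2h$.

Every vertex of this tiling is a limit of points of $B_n$, and no limit point of the $B_n$ lies in an open circumdisc of a tile. Apart from its vertices, a closed triangle lies in its open circumdisc. So the tiling is edge-to-edge, its vertices form a $\mathcal T_h$, and there are no other limit points. Thus $d_{B_n}\to d_{\mathcal T_h}$ locally uniformly. Since the sequence of points was arbitrary, $B_n$ crystallizes. $\square$

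Theorem 1 contains the moment theorem for the torus. Indeed, if $B$ has $n$ points, choose $h$ with $2\sqrt3h^2n=|\Lambda|$. Then $F_B(m)/m^2\le\pi n/|\Lambda|$ for every $m$, so (4) and (5) give $F_B\le F_{\mathcal T_h}$.

Some restriction on $m/h$ is necessary. Parallel lines at spacing $2r$ have $F_B(r)=1$ and $F_B(m)=m/r$. Letting $r\uparrow2h/\sqrt3$ shows that (5) fails for $m>3h/\pi$.

## 4 Optimal Bayes Estimator for Homogeneous Posteriors

We first deduce a moment theorem for kernels that decrease and then increase.

**Theorem 2** *Let $f$ be continuous, nonincreasing on $[0,m]$ and nondecreasing on $[m,\infty)$, where $m>0$. Suppose that $h\ge\sqrt{3/2}\,m$ satisfies*

$$\Phi(h):=\int_0^\infty q(r/h)\,r^2\,df(r)=0.\tag{14}$$

*Then $\mathcal E_f(B)\ge\mathcal E_f(\mathcal T_h)$ for every nonempty closed set $B$ in every flat torus. If also $f(h)<f(2h/\sqrt3)$, then equality holds only for the lattices $\mathcal T_h$, and every sequence of nonempty closed sets with $\mathcal E_f(B_n)\to\mathcal E_f(\mathcal T_h)$ crystallizes to $\mathcal T_h$.*

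*Proof:* For $r>0$, let $D_B(r)$ be the right side of (5) minus the left side. By (4), $D_B(r)$ differs from $F_{\mathcal T_h}(r)-F_B(r)$ by a constant multiple of $q(r/h)r^2$. Hence (2) and (14) give

$$\mathcal E_f(B)-\mathcal E_f(\mathcal T_h)=\int_0^\infty D_B\,df .$$

On $(0,m]$ we have $D_B\le0$ by (3), and $df\le0$. On $[m,\infty)$ we have $D_B\ge0$ by Theorem 1, and $df\ge0$. This proves the inequality.

Under the additional assumption, $df$ has positive mass on $(h,2h/\sqrt3)$. If the integral tends to zero, every subsequence has a further subsequence along which $D_{B_n}(r)\to0$ for some $r$ in this interval. Part 2 of Theorem 1 gives crystallization. Constant sequences give the equality case. $\square$

The condition $h\ge\sqrt{3/2}\,m$ turns out to be automatic for the delta loss. Define the threshold

$$\mu_*=\int_0^cr^2w(r)\,dw(r)\Big/\int_0^cr^2\,dw(r).$$

**Theorem 3** *Let $\Lambda$ be a flat torus, let $\mu>0$ be constant, and put $f=(w-\mu)^2$.*

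1. *If $\mu>\mu_*$, the unique OBE is the empty set.*
2. *If $\mu=\mu_*$, the OBEs are exactly the sets whose lifts have all mutual distances at least $2c$.*
3. *If $\mu<\mu_*$, equation (14) has a unique positive root $h=h(\mu)$. Every closed set satisfies $L(B)\ge|\Lambda|\,\mathcal E_f(\mathcal T_h)$, with equality exactly when $B$ is a $\mathcal T_h$. So on a torus that carries such a lattice, the OBEs are exactly these lattices. On square tori with side tending to infinity, every sequence of OBEs crystallizes to $\mathcal T_h$.*

*Proof:* Define $m\in(0,c]$ by $w(m)=\mu$. By (2) and (3),

$$\mathcal E_f(B)-\mathcal E_f(\emptyset)=-\int_0^cF_B\,df\ \ge\ -\frac{F_B(m)}{m^2}\int_0^cr^2\,df=\frac{2F_B(m)}{m^2}(\mu-\mu_*)\int_0^cr^2\,dw.\tag{15}$$

This proves part 1. Equality holds in (15) exactly when $F_B(r)/r^2$ is constant on $(0,c)$. In that case, letting $r\to0$ shows that $B$ has a finite number $n$ of points and that the constant is $\pi n/|\Lambda|$. So the discs of radius $c$ do not overlap. The converse is clear, and part 2 follows.

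Let $\mu<\mu_*$, so that $m<c$. The function $\Phi$ is continuous, and $\Phi(h)=\int_0^cr^2\,df>0$ for $h\ge c$. Let $w'$ denote the right derivative. By concavity, both $w'(r)$ and $\{w(r)-w(m)\}/(r-m)$ are at least $w'(m)$ for $r<m$, and both lie in $[0,w'(m)]$ for $r>m$. Therefore $f'(r)\le2w'(m)^2(r-m)$ almost everywhere, and

$$\Phi(h)\le2w'(m)^2h^3(hK_3-mK_2),\qquad K_j=\int_0^\infty q(t)t^j\,dt=\frac6{\pi(j+1)}\int_0^{\pi/6}\sec^{j+1}\alpha\,d\alpha.\tag{16}$$

The integrals of $\sec^3$ and $\sec^4$ over $[0,\pi/6]$ are $(4+3\log3)/12$ and $10/(9\sqrt3)$. Thus

$$\lambda:=\frac{K_2}{K_3}=\frac{\sqrt3}{10}(4+3\log3)=1.2636\ldots>\sqrt{3/2}.$$

Since $w'(m)>0$, we have $\Phi(h)<0$ for $h<\lambda m$. So a root exists, and every root lies in $[\lambda m,c)$. All of Theorem 2 applies to each root, because $f$ is strictly increasing on $[m,c]$. The root is unique, since two different lattices cannot each be the only minimizer.

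The empty set is not optimal. Equality in (15) for $\mathcal T_c$ gives $\mathcal E_f(\mathcal T_h)\le\mathcal E_f(\mathcal T_c)<\mathcal E_f(\emptyset)$.

Finally, restrict $\mathcal T_h$ to a square of side $\ell$ and extend it periodically. This changes $w(d_{\mathcal T_h})$ only within distance $c$ of the boundary. So an OBE on that torus has $\mathcal E_f\le\mathcal E_f(\mathcal T_h)+O(1/\ell)$, and Theorem 2 applies. $\square$

As an illustration, take $w(t)=\min\{t,c\}$. Then $\mu_*=3c/4$. There is equality in (16) whenever $2h/\sqrt3\le c$, so

$$h(\mu)=\lambda\mu\quad\text{for}\quad0<\mu\le\frac{5c}{4+3\log3}=0.685\ldots\,c.\tag{17}$$

The mean of $d_{\mathcal T_h}$ is $5\lambda h/9$ and its mean square is $5h^2/9$. In the range (17), the optimal cost per unit area is therefore $(1-5\lambda^2/9)\mu^2$. These are the values quoted in the Introduction.

They also give a sharp constraint on spherical contact distributions.

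**Corollary 1** *Let $Z$ be a stationary random closed set in the plane, and suppose that $D=d_Z(0)$ has a finite second moment. Then*

$$(\mathrm ED)^2\le\frac{(4+3\log3)^2}{60}\,\mathrm ED^2,$$

*with equality for a uniformly translated triangular lattice.*

*Proof:* Fix $\mu>0$ and take $w(t)=\min\{t,2\mu\}$. Apply the bound of Theorem 3 to the periodic extension of $Z\cap[0,\ell]^2$, take expectations, and let $\ell\to\infty$. This gives

$$\mathrm E(D-\mu)^2\ge\mathrm E(w(D)-\mu)^2\ge(1-5\lambda^2/9)\mu^2 .$$

Optimizing over $\mu$ gives the inequality. The moments of $d_{\mathcal T_h}$ above give equality. $\square$

## 5 Sufficient Local Conditions for Crystallization

We now allow an arbitrary posterior, and take $w(t)=\min\{t,c\}$. Let $W\subset\mathbb R^2$ be a compact window. The domain $\Lambda$ is either $W$ with Lebesgue measure, in which case we put $s=0$, or the pixel grid $W\cap s\mathbb Z^2$ with mass $s^2$ at each pixel.

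**Theorem 4** *For each $\varepsilon\in(0,1/2)$ there is an $\ell_0$, depending only on $\varepsilon$, with the following property. Let $\ell\ge\ell_0$ and $x_0\in\Lambda$, and put $\mu_0=\mu(x_0)$. Let $Q$ be the closed axis-parallel square with center $x_0$ and side $\ell\mu_0$. Assume that*

- *(a) $0<\mu_0\le(3/4-\varepsilon)c$;*
- *(b) $Q\subseteq W$ and $s\le\mu_0/\ell$;*
- *(c) $|\mu(x)-\mu(y)|\le|x-y|/\ell^2$ for all $x,y\in\Lambda$ within distance $c$ of $Q$.*

*Then every OBE is $(\varepsilon,h(\mu_0))$-triangular at all points of $Q$ outside a set of area at most $\varepsilon|Q|$.*

*Proof:* Scale so that $\mu_0=1$, and take $\ell\ge40$. Then $|\mu-1|\le1/\ell$ on $Q\cap\Lambda$. Let $B$ be an OBE and put $u=w(d_B)$, a 1-Lipschitz function on the plane.

We first bound $u$ independently of $c$. Suppose $u(x)>3$ for some $x\in Q\cap\Lambda$, and add $x$ to $B$. The integrand of (1) changes only at points $y$ with $r=|y-x|<u(y)\le c$. There it decreases by

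$$\{u(y)-r\}\{u(y)+r-2\mu(y)\}.$$

Now $u(y)+r\ge\max\{3,2r\}$, and (c) gives $\mu(y)\le1+1/\ell+r/\ell^2$. So the second factor is at least $3(1-\ell^{-2})-2-2/\ell>0$. These points $y$ have positive mass, which contradicts optimality. Hence $u\le3$ on $Q\cap\Lambda$, and $u\le4$ on $Q$.

Put $\bar c=\min\{c,4\}$ and $f(r)=(\min\{r,\bar c\}-1)^2$, so that $(u-1)^2=f(d_B)$ on $Q$. By (17), the root $h=h(1)$ is the same for the cutoffs $c$ and $\bar c$. Also $\lambda\le h<3/2$, since either $h=\lambda$ or $h<c<2\lambda/\sqrt3$.

Let $Q_t$ consist of the points of $Q$ at distance at least $t$ from $\partial Q$. Let $P$ be a $\mathcal T_h$, with its points rounded to the grid if $s>0$. We compare $B$ with

$$B'=(B\setminus\operatorname{int}Q_5)\cup(P\cap Q_5),\qquad u'=w(d_{B'}).$$

If $y\notin\operatorname{int}Q$ and $z\in Q_5$, the segment from $y$ to $z$ meets $\partial Q$ at some $y'$, and

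$$|y-z|\ge|y-y'|+5>|y-y'|+u(y')\ge u(y).$$

So changes inside $Q_5$ do not affect $u(y)$, and $u'=u$ outside $\operatorname{int}Q$. It follows that $u'\le14$ on $Q\setminus Q_{10}$. On $Q_{10}$ we have $|u'-w(d_{\mathcal T_h})|\le s$, because $d_{\mathcal T_h}<2$.

In the inequality $L(B)\le L(B')$, the contributions from outside $Q$ cancel. Inside $Q$ both $u$ and $u'$ are bounded and Lipschitz. So replacing $\mu$ by $1$, and pixel sums by integrals, costs $O(\ell)$. We obtain

$$\int_Qf(d_B(x))\,dx\le\ell^2\mathcal E_f(\mathcal T_h)+O(\ell),$$

with an absolute implied constant. Let $\tilde B$ be the periodic extension of $B\cap Q$. Since $f(d_{\tilde B})=f(d_B)$ on $Q_5$,

$$\mathcal E_f(\tilde B)\le\mathcal E_f(\mathcal T_h)+O(1/\ell).\tag{18}$$

Suppose that the theorem fails along a sequence $\ell_n\to\infty$. By (a) we may assume $\bar c_n\to\bar c\in(4/3,4]$. Then $f_n\to f$ uniformly, and $h_n\to h$ by uniqueness of the root of (14). By (18) and Theorem 3, $\mathcal E_f(\tilde B_n)\to\mathcal E_f(\mathcal T_h)$, and $\tilde B_n$ is eventually nonempty. By Theorem 2, $\tilde B_n$ crystallizes to $\mathcal T_h$.

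For large $n$, a set that is $(\varepsilon/2,h)$-triangular at a point is also $(\varepsilon,h_n)$-triangular there. Except within a bounded distance of $\partial Q$, this property passes from $\tilde B_n$ to $B_n$. This is a contradiction. $\square$

Condition (c) holds in two quite different situations. The first is a region about which the data say little. Suppose that, within distance $2c$ of $Q$, the posterior is at total variation distance at most $1/(2\ell^2)$ from a stationary law. The variable $w(d_X(x))-w(d_X(y))$ is bounded by $|x-y|$ and has mean zero under that law, so (c) follows.

The second is a region that the data show to be very probably black. In the continuum, the gradient of $w(d_X)$ vanishes almost everywhere on $X$. Hence

$$|\nabla\mu(x)|\le\pi(x\notin X)\quad\text{for almost every }x.$$

If the posterior probability of white is at most $\ell^{-2}$ at every point within distance $c$ of $Q$, then (c) holds and $\mu_0\le c/\ell^2$. Provided $\mu_0>0$, the OBE thus renders most of $Q$ as a fine, nearly triangular array of dots. On a grid the theorem applies only when the pixels are small enough to resolve these dots, as required by (b).

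## 6 The Shortest Path Metric and the Ising Model

Most of the restorations displayed by Frigessi and Rue (1997) use the shortest path metric. Here crystallization occurs at the scale of single pixels. Let $\Lambda=(\mathbb Z/N\mathbb Z)^2$ with this metric and counting measure, and let $w(t)=\min\{t,c\}$ with an integer $c\ge2$.

A *perfect $k$-code* is a set whose balls of radius $k$ partition the lattice. Golomb and Welch (1970) showed that

$$\{(i,j):\ i+(2k+1)j\equiv0\pmod{2k^2+2k+1}\}$$

is a perfect $k$-code. Define the increasing sequence $t_k=3k^3/(4k^2+2)$, which starts with $t_1=1/2$ and $t_2=4/3$.

**Theorem 5** *Let $\mu$ be constant with $t_k<\mu<t_{k+1}$, where $1\le k\le c-1$, and let $N$ be a multiple of $2k^2+2k+1$. Then the OBEs are exactly the perfect $k$-codes.*

*Proof:* Let $f=(w-\mu)^2$. Let $v_n$ be the number of sites in a ball of radius $n$ in $\mathbb Z^2$, and let $e_n$ be the mean over this ball of $f$ applied to the distance from its center. The sphere of radius $r\ge1$ has $4r$ sites. Summation gives

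$$v_{n-1}\{f(n)-e_{n-1}\}=n^4-\tfrac23\mu(2n^3+n),\qquad1\le n\le c.$$

So for $1\le n\le c$, the difference $e_n-e_{n-1}$ has the sign of $t_n-\mu$. Beyond $c$, the sequence increases to $f(c)$. Hence $e_k<e_n$ for all $n\ne k$, and $e_k<f(c)$, the cost per site of the empty image.

Lift a nonempty $B$ to $\mathbb Z^2$, and assign each site to its nearest point of $B$, breaking ties lexicographically. A cell then contains every shortest path from any of its sites to its center. Fix a cell, take its center as the origin, and let $p_r$ be the fraction of the sphere of radius $r$ that lies in the cell.

We claim that $p_r$ is nonincreasing, which is a discrete form of (3). Since $p_0=1$, consider $r\ge1$. Let each site $(i,j)$ at radius $r+1$ send unit mass inward. A site on an axis sends it all to its inner neighbor. Any other site sends $(|i|-\frac12)/r$ in the direction that reduces $|i|$, and $(|j|-\frac12)/r$ in the direction that reduces $|j|$. Every site at radius $r$ receives $(r+1)/r$, and mass sent from the cell stays in the cell. Hence $p_{r+1}\le p_r$.

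By partial summation, the sum of $f(d_B)-e_k$ over the cell is

$$\sum_{n\ge0}(p_n-p_{n+1})\,v_n\,(e_n-e_k)\ge0,$$

with equality exactly when the cell is the ball of radius $k$. Thus $L(B)\ge N^2e_k$, with equality exactly for perfect $k$-codes. These exist by the choice of $N$. $\square$

For example, take $c=2$, a fixed $N$ divisible by five, and a zero-field Ising prior at any finite inverse temperature. The prior moment is

$$P(d_X>0)+P(d_X>1)=\tfrac12+P(d_X>1)\in(\tfrac12,1)\subset(t_1,t_2).$$

With independent Gaussian noise of variance $\sigma^2$, the posterior is the same Ising model in the external field $y_i/\sigma^2$. This field tends to zero in probability as $\sigma\to\infty$. There are only finitely many images, so with probability tending to one every OBE is a perfect $1$-code. Almost pure noise is then restored as a perfectly regular pattern in which one pixel in five is black.

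Theorem 5 also limits what local tests can achieve. By a *local condition of range $r$* for a color we mean a condition on the moments $\mu_j$ within distance $r$ of a pixel $i$ that guarantees that some OBE has this color at $i$. The guarantee must hold for every posterior and every $N>2(r+c)$. The tests of Frigessi and Rue (1997) are of this kind.

**Corollary 2** *Let $t_k<\bar\mu<t_{k+1}$, where $1\le k\le c-1$. For every $r$ there is an $\varepsilon>0$ such that no local condition of range $r$ holds at $i$ when $|\mu_j-\bar\mu|\le\varepsilon$ for all $j$ within distance $r$ of $i$.*

*Proof:* Take a large multiple $N$ of $2k^2+2k+1$, and let $U$ be the ball of radius $r$ about $i$. Given a color, choose a perfect $k$-code $P$ in which $i$ has the opposite color. Start from the constant moments $\bar\mu$ and lower them by $\tau>0$ on $P\setminus U$. Up to a constant, this adds $2\tau\sum_{j\in P\setminus U}w(d_B(j))$ to $L(B)$. By Theorem 5, the minimizers are now the perfect $k$-codes $B$ that contain $P\setminus U$.

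Only $P$ has this property. Indeed, the balls centered in $B\setminus P$ and those centered in $P\setminus B$ tile the same region. That region lies within distance $r+k$ of $i$, so for large $N$ we may regard it as planar. If it were nonempty, its lexicographically first site would be the first site of a ball from each family. These two balls would have the same center, which is impossible.

So $P$ is the unique minimizer, and it remains so when the moments in $U$ are changed by at most a small $\varepsilon$.

It remains to see that these moments belong to a probability law. The vectors $(w(d_B(j)))_{j\in\Lambda}$ affinely span $\mathbb R^\Lambda$, since the all black image gives zero and a single white pixel gives a unit vector. The constant $\bar\mu\in(0,c)$ is the moment of a Bernoulli law with full support. It therefore lies in the interior of the convex hull of these vectors, and so do the perturbed moments for small $\tau$ and $\varepsilon$. $\square$

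In the Ising example above, with $N>2(r+c)$, the probability that a local condition of range $r$ decides even one pixel therefore tends to zero as the noise grows.

## A Verification of the Inequalities (8)

For the values (6),

$$m^2=\frac2{3+a^2},\qquad q=\frac{6\sqrt3}\pi\int_a^1\frac{dt}{3+t^2},\qquad\delta=\frac6\pi J(\pi/6)>0 .$$

The last formula gives $q<\eta$. Bounding the integrand by its values at the endpoints gives

$$\frac{3\sqrt3}{2\pi}\,\eta<q<\frac{3\sqrt3}\pi\,\eta m^2 .$$

Since $m^2<2/3<3\sqrt3/(2\pi)$, we get $\eta m^2<q$. Since $(\pi/2-1)\,3\sqrt3/\pi=0.944\ldots<1$, we get $(\pi/2-1)q<\eta m^2$.

By (7), $J'(\psi)/\sin^2\psi$ is increasing. Hence

$$\frac{J(\pi/4)}{J(\pi/6)}\ge\frac{\int_0^{\pi/4}\sin^2\psi\,d\psi}{\int_0^{\pi/6}\sin^2\psi\,d\psi}=\frac{3\pi-6}{2\pi-3\sqrt3}=3.15\ldots>3,$$

and so $J(\pi/4)>3J(\pi/6)=\pi\delta/2$.

Finally, put $v=(1-a)/(1+a)\in(0,1)$. Then

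$$\eta m^2=v-\frac{v^3}{1+v+v^2}<v-\frac{v^3}3<\arctan v=\frac\pi4-\arctan a,$$

which is equivalent to $J(\pi/4)<\eta(\pi/4-m^2)$.
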